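# ON REDUCING SPLIT FIXED POINT PROBLEMS TO A SINGLE PSEUDOCONTRACTIVE MAPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a split fixed point and variational inclusion problem for continuous pseudocontractions can be rewritten as the fixed point problem of one such mapping. The new mapping may use extra variables and any line search. It must commute with translations of the data and be computed by finitely many evaluations for all data. When the problem is solvable, it must have fixed points, and their first coordinates must be solutions. If the coupling operator $A:\mathcal H_1\to\mathcal H_2$ has rank at least two, we prove that an extra variable in $\mathcal H_2$ suffices and that no space of smaller finite dimension does. For the common fixed points of $m\ge2$ mappings on $\mathbb R^d$, $d\ge2$, the least total dimension is $md-k$, where $k$ is the largest integer admitting a nonsingular bilinear map $\mathbb R^k\times\mathbb R^d\to\mathbb R^{m-1}$. For $m=d+1$, this $k$ is the Radon–Hurwitz number of $d$.

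*2020 Mathematics Subject Classification.* 47H05, 47H10, 47J25, 15A63.

*Key words and phrases.* Split problem, pseudocontractive mapping, line search, minimal lifting, nonsingular bilinear map.

## 1. Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces. On $\mathcal H_i$, let $\varphi_i$ be a continuous pseudocontraction, $\phi_i$ a maximal monotone operator and $\psi_i$ an inverse strongly monotone mapping. Zhang [14] studied the problem of finding $p$ with

$$p\in Fix(\varphi_1)\cap(\phi_1+\psi_1)^{-1}(0),\qquad Ap\in Fix(\varphi_2)\cap(\phi_2+\psi_2)^{-1}(0).\tag{1.1}$$

A mapping $\varphi$ is pseudocontractive exactly when $I-\varphi$ is monotone, so we use the following formulation. Let $A_i:X\to H_i$, $1\le i\le m$, be bounded linear operators between real Hilbert spaces. Let $\mathcal M$ be the set of tuples $B=(B_1,\dots,B_m)$ of continuous monotone mappings $B_i:H_i\to H_i$. We seek a point of

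$$\Gamma(B):=\{x\in X: B_i(A_ix)=0\text{ for all }i\}.\tag{1.2}$$

**Special Cases.** (i) For $m=2$, $A_1=I$, $A_2=A$ and $B_i=I-\varphi_i$, we obtain (1.1) with $\phi_i=\psi_i=0$.

(ii) For $H_i=X$ and $A_i=I$, we obtain the common fixed point problem for $m$ continuous pseudocontractions.

Strict pseudocontractions with a common fixed point can be merged into one by a convex combination [1]. This fails for pseudocontractions. If $S$ is the rotation of the plane through a right angle, then $I+S$ and $I-S$ have only the fixed point $0$, while their average is $I$. The algorithm of [14] merges the data differently, using two line searches. Its map $x_n\mapsto v_n$ acts on $\mathcal H_1$, commutes with translations, and has the solution set as its fixed point set whenever that set is nonempty [14, (3.21)]. However, it is only shown to be quasi-nonexpansive. *Can a better line search produce a pseudocontraction? If not, how many extra variables are needed?*

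Call a map $F$ on $\mathcal M$ *explicit* if it is computed by a deterministic rule of the following kind. From the values obtained so far, the rule either chooses $i$ and $y\in H_i$ and obtains $B_i(y)$, or stops and returns $F(B)$. It must stop for every $B\in\mathcal M$. We assume no bound on the number of evaluations and no regularity of the choices. For $a\in X$, put $(\tau_aB)_i(y):=B_i(y+A_ia)$.

Let $W$ be a Hilbert space. A *reduction with extra space $W$* is a family of mappings $\Phi_B:X\times W\to X\times W$, $B\in\mathcal M$, such that:

- **(R1)** $B\mapsto\Phi_B(x,w)$ is explicit for each $(x,w)$;
- **(R2)** $\Phi_{\tau_aB}(x,w)=\Phi_B(x+a,w)$ for all $B,a,x,w$;
- **(R3)** every $\Phi_B$ is continuous and monotone;
- **(R4)** if $\Gamma(B)\ne\emptyset$, then $\Phi_B$ has a zero, and every zero $(x,w)$ has $x\in\Gamma(B)$.

The single pseudocontraction is $I-\Phi_B$. Condition (R2) says that the construction does not depend on the choice of origin. For (1.1) we use the same definition, translating $\phi_i,\psi_i$ as well and allowing evaluations of $\psi_i$ and of the resolvents of $\phi_i$.

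Product space reformulations go back to Pierra [11]; see also Campoy [6]. Ryu [12] introduced the question of minimal lifting, which was developed in [8, 3, 9]. Those lower bounds concern zeros of sums. They count whole copies of the space and assume that each operator or resolvent is evaluated once and that the results are combined linearly. Closest to our rigidity argument, Boudou, Le Bars, Gupta and Bellet [5] proved that, in dimension at least two, an aggregation of gradients taken at the current point preserves monotonicity only if it is positively affine. Hofstätter and Knoerr [7] classified equivariant operations on convex functions under continuity and additivity assumptions.

In this paper we determine the least dimension of $W$ when the spaces are finite-dimensional and all $A_i$ have rank at least two (Theorem 3.2). Nonlinear operations, repeated evaluations and line searches are all allowed. The main step shows that they contribute nothing on strictly monotone data (Proposition 3.3). We then treat (1.1) in arbitrary Hilbert spaces (Corollary 3.4). For common fixed points, the least dimension need not be a multiple of $\dim X$ and is governed by nonsingular bilinear maps (Corollary 3.5). For example, when $d\ge2$, one can merge $d+1$ mappings on $\mathbb R^d$ in the same dimension as $d$ mappings exactly for $d=2,4,8$.

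## 2. Notations and Lemmas

All spaces in this section are finite-dimensional. A mapping $T$ is *inverse strongly monotone* if, for some $\mu>0$, $\langle Ty-Ty',y-y'\rangle\ge\mu\|Ty-Ty'\|^2$ for all $y,y'$. It is *firmly nonexpansive* if $\mu=1$ is possible. Let $\mathcal C\subset\mathcal M$ consist of the tuples with inverse strongly monotone components. This convex cone is invariant under each $\tau_a$. We give it the topology of pointwise convergence.

**Lemma 2.1** ([4]). *A firmly nonexpansive mapping $T$ on a nonempty subset of a Hilbert space has a firmly nonexpansive extension to the whole space, with values in the closed convex hull of the range of $T$.*

We use this in the following form. Let $K_1,\dots,K_n$ be compact sets and $b_1,\dots,b_n$ vectors such that

$$\langle b_j-b_k,y-y'\rangle>0\quad\text{whenever }y\in K_j,\ y'\in K_k,\ b_j\ne b_k.\tag{2.1}$$

Then some inverse strongly monotone mapping equals $b_j$ on $K_j$ for each $j$ and has values in $\operatorname{conv}\{b_j\}$. Indeed, by compactness a small positive multiple of these data is firmly nonexpansive.

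A *site* is a point of the disjoint union of $H_1,\dots,H_m$. For a site $s\in H_i$, write $H_s=H_i$, $A_s=A_i$ and $B(s)=B_i(s)$. A *table* on a finite set $Q$ of sites is an element $v\in\prod_{s\in Q}H_s$. For distinct $s,s'\in Q$ in the same space, consider the inequality

$$\langle v(s)-v(s'),s-s'\rangle>0.$$

The table is *admissible* if this holds whenever $v(s)\ne v(s')$, and *strict* if it always holds. By (2.1), the admissible tables are exactly the restrictions $B|_Q$ with $B\in\mathcal C$. The strict tables form a nonempty open convex set. Each of them extends to a member of $\mathcal C$ with strictly monotone components: extend $v(s)-\varepsilon s$ and add $\varepsilon I$.

**Lemma 2.2.** *Let $v^1,\dots,v^n$ be admissible tables on $Q$ that differ only at a site $y$. Let $e_s^k\in H_s$ be sufficiently small vectors such that*

$$\langle v^k(y)-v^l(y),e^k_y-e^l_y\rangle>0\quad\text{whenever }v^k(y)\ne v^l(y).$$

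*Then some $B\in\mathcal C$ satisfies $B(s+e_s^k)=v^k(s)$ for all $s,k$, and its norm is bounded by the largest norm of an entry of the tables.*

*Proof.* If $s\ne s'$, the entries $v^k(s)$ and $v^l(s')$ occur together in one of the two tables. So they are equal or satisfy a strict inequality, which survives small displacements. For $s=s'\ne y$ the entries are equal, and $s=s'=y$ is covered by the hypothesis. Thus (2.1) holds. □

The next three facts are elementary, and we include their proofs.

**Lemma 2.3.** *If $T$ is continuous and monotone and $\langle Tz_2-Tz_0,z_2-z_0\rangle=0$, then $T(\frac{z_0+z_2}2)=\frac12(Tz_0+Tz_2)$. In particular, the sets $T^{-1}(b)$ are convex.*

*Proof.* Let $z_1$ be the midpoint. Compare $z_1+tu$ with $z_0$ and with $z_2$, and add the two monotonicity inequalities. For $t>0$ this gives $\langle2T(z_1+tu)-Tz_0-Tz_2,u\rangle\ge0$. Let $t\downarrow0$, with $u$ arbitrary. □

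**Lemma 2.4.** *Let $T$ be continuous and monotone, and let $R,\eta>0$. There is a finite set $S$ such that every monotone $T'$ with $\|T'-T\|<\eta/4$ on $S$ satisfies $\|T'-T\|\le\eta$ on the ball $\|y\|\le R$.*

*Proof.* Choose $t\in(0,1]$ such that $\|Ty-Ty'\|\le\eta/4$ for $\|y\|\le R$ and $\|y-y'\|\le2t$. Let $S$ be a finite $t/4$-net of the ball of radius $R+1$. If $u=T'y-Ty\ne0$, take $y'\in S$ within $t/4$ of $y+tu/\|u\|$. Then

$$\tfrac{3t}4\|u\|\le\langle u,y'-y\rangle\le\langle T'y'-Ty,y'-y\rangle\le\tfrac\eta2\cdot\tfrac{5t}4.\qquad\square$$

**Lemma 2.5.** *Let $(a_j,g_j)$ be a family in $X\times X$ such that $g_j-g_k\in\mathbb R_+(a_j-a_k)$ whenever $a_j\ne a_k$. If $a_0,a_1,a_2$ are not collinear, then*

$$g_j=g_0+\lambda(a_j-a_0)\ \text{ for all }j,\qquad\lambda=\frac{\langle g_1-g_0,a_1-a_0\rangle}{\|a_1-a_0\|^2}\ge0.$$

*Proof.* The three sides of the triangle $a_0a_1a_2$ have the same ratio $\lambda$, because $a_1-a_0$ and $a_2-a_0$ are independent. For any $j$, two of the vectors $a_j-a_l$, $l=0,1,2$, are independent. The vector $g_j-g_0-\lambda(a_j-a_0)$ is a multiple of both, so it is zero. □

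We next give an induction principle for rules with an unbounded number of evaluations. A *polynomial* on $\mathcal C$ is a map $B\mapsto p(B|_Q)$, with $Q$ finite and $p$ a vector-valued polynomial. Restriction to segments shows the following.

**(P)** If a map on a convex set $D\subset\mathcal C$ coincides with some polynomial near each point of $D$, then it coincides with each of these polynomials on all of $D$. In particular, polynomials that agree on a nonempty relatively open subset of $D$ agree on $D$.

A *cell* is a nonempty set

$$C=\{B\in\mathcal C:B(s)\in U_s\text{ for all }s\in S\},$$

where $S$ is finite and each $U_s$ is a singleton or an open convex set. Cells are convex. Fix $y\in S$. The nonempty sets $C_b=\{B\in C:B(y)=b\}$ are again cells, called *slices*. For a table $v$ on $S\setminus\{y\}$, let $\Pi(v)$ be the convex set of $b$ for which $(v,b)$ is the restriction of a member of $C$.

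**Lemma 2.6.** *Let $F$ be explicit and let $C^0$ be a cell. Let $\mathcal P$ be either the class of polynomials or the class of constants. Call $F$ regular on a set if it coincides there with a member of $\mathcal P$. Assume:*

**(H)** *If $C\subset C^0$ is a cell, $y\in S$, $F$ is regular on every slice $C_b$, and $\Pi(v)$ has interior points, then $F$ is regular on $\{B\in C:B(y)\in\Pi(v)\}$.*

*Then $F$ is regular on $C^0$.*

*Proof.* We first show that regularity on all slices of a cell $C\subset C^0$ at a site $y$ implies regularity on $C$. We may add $y$ to $S$, and assume that the convex set $P=\{B(y):B\in C\}$ is not a singleton. Then $U_y$ is open.

We claim that each $b\in P$ belongs to some $\Pi(v)$ with interior points. Start with the restriction $v$ of a member of $C_b$ to $S\setminus\{y\}$. Let $S_b=\{s\in S\cap H_y:U_s=\{b\}\}$. By Lemma 2.3, $y\notin\operatorname{conv}S_b$, since otherwise $P=\{b\}$. Choose $u$ such that $\langle u,s-y\rangle$ is negative on $S_b$ and nonzero for all $s\in S\cap H_y$ other than $y$.

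Replace $v(s)$ by $b+2\varepsilon u$ wherever $v(s)=b$ and $\langle u,s-y\rangle>0$. For small $\varepsilon>0$, the table $(v,b)$ remains admissible and satisfies the constraints of $C$. Moreover,

$$\langle v(s)-b-\varepsilon u,s-y\rangle>0\qquad(s\in S\cap H_y,\ s\ne y).$$

Hence $b+\varepsilon u$ is interior to $\Pi(v)$, which proves the claim.

Since $(1-t)\Pi(v)+t\Pi(v')\subset\Pi((1-t)v+tv')$, every interior point of $P$ is interior to some $\Pi(v)$. By (H) and (P), $F$ equals a single $p\in\mathcal P$ on $\{B\in C:B(y)\in\operatorname{int}P\}$. For any $b\in P$, take $v$ as in the claim. The polynomial supplied by (H) agrees with $p$ on the nonempty open subset $\{B(y)\in\operatorname{int}\Pi(v)\}$ of $C$, and hence on $C$. Thus $F=p$ on $C$.

Now suppose that $F$ is not regular on $C^0$. We construct cells $C^0\supset C^1\supset\cdots$ on which $F$ is not regular, with two properties for $n\ge1$. All members of $C^n$ give the rule the same first $n$ answers, and any two of them differ by at most $1/n$ on the balls of radius $n$.

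Given $C^n$, the rule does not stop after these $n$ answers, since $F$ is not constant there. Let $y$ be its next site. By the first part, $F$ is not regular on some slice at $y$. By (P), that slice has a member on no relative neighbourhood of which $F$ is regular. Lemma 2.4 provides a neighbourhood that serves as $C^{n+1}$.

Any sequence $B^n\in C^n$ converges locally uniformly to some $B\in\mathcal M$. This $B$ gives all the prescribed answers, so the rule never stops on $B$, a contradiction. □

The last lemma lets us hide finitely many segments from a rule. Points count as segments.

**Lemma 2.7.** *Suppose that all $A_i$ have rank at least two, and fix a rule that stops on $\mathcal M$. Let $\Sigma$ be a finite union of compact segments of sites. Let $B\in\mathcal M$ be strongly monotone near each site outside $\Sigma$. Then there is $\widetilde B\in\mathcal M$, equal to $B$ on $\Sigma$, such that for a dense set of $x\in X$ the table obtained by running the rule on $\tau_x\widetilde B$ is strict.*

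*Proof.* We may assume that the rule never repeats a site. Call a member of $\mathcal M$ *good* if it is strongly monotone near each site outside $\Sigma$. Monotonicity is a local property. Hence goodness survives perturbations of small Lipschitz constant supported in sufficiently small balls outside $\Sigma$.

Fix a good $B^0$, a point $x_0$, a number $\eta>0$ and a finite union of compact segments $\Sigma'\supset\Sigma$. Suppose that $B^n$ is good and that the first $n$ sites $s_1,\dots,s_n$ evaluated on $\tau_{x_n}B^n$ satisfy $q_k:=s_k+A_{s_k}x_n\notin\Sigma'$. Suppose that the rule next asks for $s_{n+1}$.

By the rank assumption, there are points $x_{n+1}$ arbitrarily near $x_n$ with $s_{n+1}+A_{s_{n+1}}x_{n+1}\notin\Sigma'$. Take Lipschitz cutoffs $\chi_k$, equal to $1$ near $q_k$, with small disjoint supports outside $\Sigma'$. Put

$$B^{n+1}=B^n+\sum_{k\le n}\chi_k\cdot\bigl(B^n(q_k)-B^n(s_k+A_{s_k}x_{n+1})\bigr).$$

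If $x_{n+1}$ is close enough to $x_n$, then $B^{n+1}$ is good, and $\tau_{x_{n+1}}B^{n+1}$ gives the same first $n$ answers. Its first $n+1$ translated sites lie outside $\Sigma'$. We can also make the changes of $x_n$ and $B^n$ uniformly smaller than $\eta2^{-n-1}$.

This process ends. Otherwise $x_n\to x_\infty$ and $B^n\to B^\infty$ uniformly, and the rule would never stop on $\tau_{x_\infty}B^\infty$. We have therefore changed $x_0$ and $B^0$ by at most $\eta$, without changing $B^0$ on $\Sigma'$, so that all translated sites avoid $\Sigma'$. Since the resulting tuple is good, the table obtained is strict.

Repeat this construction, starting from $B$, along a dense sequence of points of $X$, with $\eta=2^{-j}$ at stage $j$. After each stage, add the translated sites just used to $\Sigma'$. The uniform limit $\widetilde B$ preserves the table of every stage. □

## 3. Reduction method and dimension result

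We work under the following conditions.

**(Con 1):** The spaces $X,H_1,\dots,H_m$ are finite-dimensional.

**(Con 2):** Every $A_i$ has rank at least two.

Set

$$N:=\Bigl\{b\in H_1\times\dots\times H_m:\sum_iA_i^*b_i=0\Bigr\}.$$

Call $b\in H_1\times\dots\times H_m$ *degenerate* if there is $h\in X$ such that, for every $i$,

$$\langle b_i,A_ih\rangle=0,\qquad\text{and}\qquad A_ih\ne0\ \text{ if }\ b_i\ne0.\tag{3.1}$$

Let $\kappa$ be the largest dimension of a subspace of $N$ containing no nonzero degenerate element. Fix such a subspace $V$ of dimension $\kappa$.

**Algorithm 3.1.** *Put $W=N\cap V^\perp$, with orthogonal projection $P_W$. Let $x\in X$ and $w=(w_1,\dots,w_m)\in W$ be given.*

*Step 1. Evaluate $b_i=B_i(A_ix+w_i)$ for $i=1,\dots,m$.*

*Step 2. Return*

$$\Phi_B(x,w)=\Bigl(\sum_iA_i^*b_i,\ w+P_Wb\Bigr).$$

**Theorem 3.2.** *Assume (Con 1) and (Con 2).*

(i) *Algorithm 3.1 is a reduction with $\dim W=\dim N-\kappa$. Its zero set is $\Gamma(B)\times\{0\}$ whenever $\Gamma(B)\ne\emptyset$.*

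(ii) *Every reduction with a finite-dimensional extra space $W$ satisfies $\dim W\ge\dim N-\kappa$. For $W=\{0\}$, this remains true if continuity is omitted from (R3).*

The lower bound rests on the following structure result.

**Proposition 3.3.** *Assume (Con 1) and (Con 2). Let $W$ be finite-dimensional, and let $\Phi$ satisfy (R1)–(R3), where continuity may be omitted if $W=\{0\}$. For each $w\in W$ there are a finite set $Q_w$ of sites, a vector $c\in X\times W$, numbers $\lambda_s>0$ and linear maps $L_s:H_s\to W$ such that*

$$\Phi_B(x,w)=c+\sum_{s\in Q_w}T_sB(s+A_sx),\qquad T_s:=(\lambda_sA_s^*,L_s),\tag{3.2}$$

*for all $x\in X$ and all $B\in\mathcal M$ with strictly monotone components.*

*Proof.* By (R2), it suffices to consider $x=0$. Fix $w$. Put $F(B)=\Phi_B(0,w)$, and let $f(B)$ be its $X$-component.

*Step 1: comparison of two tables.* Let $v,v'$ be admissible tables on one finite set, differing only at $y$, and suppose that $a:=A_y^*(v'(y)-v(y))\ne0$. Suppose that $f$ has the constant values $g$ and $g'$ on the members of $\mathcal C$ extending $v$ and $v'$, respectively. We claim that

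$$g'-g\in\mathbb R_+a.\tag{3.3}$$

If $\langle a,h\rangle>0$, Lemma 2.2 gives $\varepsilon>0$ and $B\in\mathcal C$ such that $B$ extends $v$ and $\tau_{\varepsilon h}B$ extends $v'$. By (R2) and monotonicity of $\Phi_B$, we have $\langle g'-g,h\rangle\ge0$. This holds throughout the half-space $\langle a,h\rangle>0$, and (3.3) follows.

*Step 2: $f$ is a polynomial on $\mathcal C$.* We verify (H). Write $\Pi=\Pi(v)$. For $\beta\in\Pi$, let $p_\beta$ be a polynomial that equals $f$ on $C_\beta$ and does not involve the site $y$. By (Con 2), we can fix $b^0,b^1,b^2\in\operatorname{int}\Pi$ whose images under $A_y^*$ are not collinear.

Let $b\in\Pi$. Choose a finite set $Q\supset S\setminus\{y\}$, with $y\notin Q$, that contains the sites used by $p_b,p_{b^0},p_{b^1},p_{b^2}$. We first find $B\in C_b$ with

$$\langle B(s)-b^l,s-y\rangle>0\qquad(s\in Q\cap H_y,\ l=0,1,2).\tag{3.4}$$

Choose a finite set $E\subset\Pi$ containing $b$ whose convex hull contains closed balls of some radius $r>0$ about the $b^l$. Apply Lemma 2.2 to the tables $(v,e)$, $e\in E$. It gives $B^\varepsilon\in C_b$, bounded independently of $\varepsilon$, with $B^\varepsilon(y+\varepsilon(e-b))=e$ for $e\in E$. By monotonicity, there is a constant $K$ such that

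$$\langle B^\varepsilon(s)-e,s-y\rangle\ge\varepsilon\langle B^\varepsilon(s)-e,e-b\rangle\ge-K\varepsilon\qquad(e\in E).$$

The left side is affine in $e$, so its lower bound $-K\varepsilon$ holds on $\operatorname{conv}E$. Taking $e=b^l+r(s-y)/\|s-y\|$ gives (3.4) for small $\varepsilon$.

Now let $B\in C_b$ satisfy (3.4). For each $\beta\in\{b,b^0,b^1,b^2\}$, the table $(B|_Q,\beta)$ is admissible. Its extensions in $\mathcal C$ belong to $C_\beta$, and $f$ has the value $p_\beta(B)$ on them. By (3.3) and Lemma 2.5,

$$f(B)=p_{b^0}(B)+\frac{\langle p_{b^1}(B)-p_{b^0}(B),A_y^*(b^1-b^0)\rangle}{\|A_y^*(b^1-b^0)\|^2}\,A_y^*(B(y)-b^0).$$

Condition (3.4) is open, so by (P) this identity holds on all of $C_b$. The polynomial on the right does not depend on the choice of $b\in\Pi$. This proves (H), and Lemma 2.6 applies with $C^0=\mathcal C$.

*Step 3: $f$ is affine.* Write $f(B)=p(B|_Q)$. On the open set of strict tables, (3.3) and Lemma 2.5 show that the partial derivative of $p$ with respect to $v(s)$ is $\lambda_s(v)A_s^*$. Here $\lambda_s$ is a polynomial, nonnegative on that set. Symmetry of second derivatives gives

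$$(\partial_{s'}\lambda_s)[u']\,A_s^*u=(\partial_s\lambda_{s'})[u]\,A_{s'}^*u'\qquad(u\in H_s,\ u'\in H_{s'}).$$

For fixed $u'$, the right side stays on a line, whereas $A_s^*$ has rank at least two. Hence $(\partial_{s'}\lambda_s)[u']=0$, and each $\lambda_s$ is constant. Discarding zero coefficients, we obtain

$$f(B)=c_X+\sum_{s\in Q_w}\lambda_sA_s^*B(s)\qquad(B\in\mathcal C),\quad\lambda_s>0.\tag{3.5}$$

Continuity of $\Phi_B$ has not been used so far.

*Step 4: on $\mathcal C$, $F$ depends only on $B|_{Q_w}$.* This and the next step are needed only if $W\ne\{0\}$. Let $C^0$ be a cell obtained by fixing $B|_{Q_w}$. By (3.5), $f$ is constant on $C^0$. We verify (H) for $F$ and the class of constants.

Let $g(b)$ be the value of $F$ on $C_b$. Take $b,b'\in\Pi(v)$ with $h:=A_y^*(b'-b)\ne0$. Lemma 2.2 gives $\varepsilon>0$ and $B\in\mathcal C$ with

$$B\in C_b,\qquad\tau_{\varepsilon h}B\in C_b,\qquad\tau_{2\varepsilon h}B\in C_{b'}.$$

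The values of $\Phi_B$ at $(0,w)$, $(\varepsilon h,w)$ and $(2\varepsilon h,w)$ are therefore $g(b)$, $g(b)$ and $g(b')$. Their $X$-components agree, so Lemma 2.3 gives $g(b)=g(b')$. If $A_y^*(b'-b)=0$, we compare both points with a third point of $\Pi(v)$ having a different image. Thus (H) holds, and $F$ is constant on $C^0$.

*Step 5: the $W$-component is affine.* We now let $w$ vary. Compare the identity tuple with the tuple obtained by adding $\varepsilon\chi e$ to its $i$-th component, where $\chi$ is Lipschitz with compact support and $A_i^*e\ne0$. Both tuples lie in $\mathcal C$ for small $\varepsilon$. By (3.5) and (R3), the sum $\sum_{s\in Q_w\cap H_i}\lambda_s\chi(s)$ is continuous in $w$.

Consequently, for $w'$ near $w$, the set $Q_{w'}$ has a site near each site of $Q_w$. In particular, $|Q_w|$ is lower semicontinuous. By Baire's theorem, it is locally constant on a dense open set $W_0$.

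Fix $w\in W_0$ and $\omega\in W$, and write $Q_w=\{s_j\}$, $A_{(j)}=A_{s_j}$ and $\lambda_j=\lambda_{s_j}$. For small $t\ge0$, we have $Q_{w+t\omega}=\{s_j^t\}$ with coefficients $\lambda_j^t$, where $s_j^t\to s_j$ and $\lambda_j^t\to\lambda_j$ as $t\downarrow0$.

Let $v=(v_j)$ be a strict table on $Q_w$. By Step 4, $\Phi_B(0,w+t\omega)$ is the same for all $B\in\mathcal C$ with $B(s_j^t)=v_j$. Denote its $X$-component by $f_t(v)$ and its inner product with $(0,\omega)$ by $G_t(v)$.

By (2.1), some $B\in\mathcal C$ equals $v_j$ on a ball about each $s_j$. Continuity of this $\Phi_B$ gives $G_t(v)\to G_0(v)$. Its monotonicity gives, for all $x$ in a fixed ball about $0$ and all small $t$,

$$\langle f_t(v)-f_0(v),x\rangle+t\bigl(G_t(v)-G_0(v)\bigr)\ge0.$$

It follows that

$$\|f_t(v)-f_0(v)\|=o(t).\tag{3.6}$$

Let $v'$ be a strict table obtained by adding $u$ to the entry $v_j$, with $a:=A_{(j)}^*u\ne0$. Put

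$$x_t=\bigl(t^2-\langle u,s_j^t-s_j\rangle\bigr)\frac a{\|a\|^2},\qquad\xi_t=\lambda_j^t\,\frac{s_j^t-s_j}t.$$

Then $x_t\to0$ and $\langle u,s_j^t+A_{(j)}x_t-s_j\rangle=t^2>0$. For small $t>0$, Lemma 2.2 gives a member of $\mathcal C$ with the values $v_k$ at $s_k$ and $v'_k$ at $s_k^t+A_{(k)}x_t$, for all $k$. Monotonicity between $(0,w)$ and $(x_t,w+t\omega)$ yields

$$\langle f_t(v)-f_0(v)+\lambda_j^ta,x_t\rangle+t\bigl(G_t(v')-G_0(v)\bigr)\ge0.$$

Dividing by $t$ and using (3.6), we get $G_0(v')-G_0(v)\ge\limsup_{t\downarrow0}\langle u,\xi_t\rangle$. Interchanging $v$ and $v'$ gives the opposite bound with $\liminf$. Hence

$$G_0(v')-G_0(v)=\lim_{t\downarrow0}\langle u,\xi_t\rangle.$$

The permitted $u$ span $H_{s_j}$, so $\xi_t$ converges to a vector $\xi$ that does not depend on $v$. Thus $G_0(v')-G_0(v)=\langle u,\xi\rangle$. This also holds for small $u$ with $a=0$, by writing $u$ as a sum of two permitted increments. Therefore $G_0$ has constant partial derivatives and is affine on the strict tables.

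Since $\omega$ was arbitrary, for $w\in W_0$ we have

$$\Phi_{(1-\theta)B+\theta B'}(0,w)=(1-\theta)\Phi_B(0,w)+\theta\Phi_{B'}(0,w)$$

for all $\theta\in[0,1]$ and all strictly monotone $B,B'\in\mathcal C$. By continuity, this identity holds for every $w$. Together with (3.5) and Step 4, it gives (3.2) for strictly monotone members of $\mathcal C$.

Finally, a strictly monotone $B\in\mathcal M$ agrees with such a member on $Q_w$ and on the finitely many sites evaluated by the rule. So (3.2) holds for $B$ too. □

*Proof of Theorem 3.2.* (i) Put $\Lambda(x,w)=(A_ix+w_i)_i$. Then $\Phi_B(x,w)=(0,w)+\Lambda^*B\Lambda(x,w)$, and (R1)–(R3) follow. Clearly $\Phi_B$ vanishes on $\Gamma(B)\times\{0\}$.

Suppose that $p\in\Gamma(B)$ and $\Phi_B(x,w)=0$. Taking the inner product with $(x-p,w)$ gives

$$0=\|w\|^2+\sum_i\langle b_i,A_i(x-p)+w_i\rangle.$$

Each summand is nonnegative, since $B_i(A_ip)=0$. Hence $w=0$ and $\langle b_i,A_i(x-p)\rangle=0$ for all $i$. If $A_i(x-p)=0$, then $b_i=0$. So $b$ is degenerate. Also $b\in N$ and $P_Wb=0$, so $b\in V$. Thus $b=0$, that is, $x\in\Gamma(B)$.

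(ii) Let $\mathbf I$ be the identity tuple. By (R4), $\Phi_{\mathbf I}$ has a zero $(x,w)$ with all $A_ix=0$. Since $\tau_x\mathbf I=\mathbf I$, also $\Phi_{\mathbf I}(0,w)=0$. Apply Proposition 3.3 at this $w$. Let $T_i$ be the coefficient of the site $0\in H_i$, with $T_i=0$ if that site is not in $Q_w$. We prove that

$$b\text{ degenerate and }\sum_iT_ib_i=0\quad\Longrightarrow\quad b=0.\tag{3.7}$$

Take $h$ as in (3.1), and put $e_i=A_ih$ and $J_i=[0,e_i]$. Scale $h$ so that $\|e_i\|\le\|s\|/2$ for every $i$ and every nonzero $s\in Q_w$. If $e_i=0$, put $R_i=I$. Otherwise put

$$q_i(y)=\|y\|+\|y-e_i\|-\|e_i\|,$$

$$R_i(y)=b_i+\frac{\langle y,b_i\rangle e_i-\langle y,e_i\rangle b_i}{\|e_i\|^2}+\nabla(q_i^2)(y).$$

The function $q_i$ is convex, Lipschitz and nonnegative, and it vanishes exactly on $J_i$. Hence $q_i^2$ is convex and $C^1$, with zero gradient on $J_i$.

Outside $J_i$, the Hessian of $q_i^2$ is $2\nabla q_i\otimes\nabla q_i+2q_i\nabla^2q_i$, which is positive definite. Indeed, $\nabla^2q_i$ is singular only on the line $\mathbb Re_i$. There its kernel is $\mathbb Re_i$, while $\nabla q_i=\pm2e_i/\|e_i\|$.

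The middle term of $R_i$ is linear and skew. So in both cases $R_i$ is continuous, monotone, and strongly monotone near each point outside $J_i$. Moreover, $R_i(0)=b_i$ and $R_i(e_i)=0$.

Prescribe the value $0$ on each $J_i$ and the value $s-\eta R(s)$ at each nonzero $s\in Q_w$. These data satisfy (2.1) for small $\eta>0$, because the inequalities are strict at $\eta=0$. Extend them to $D\in\mathcal C$, and put $B=D+\eta R$. Then

$$B_i(0)=\eta b_i,\qquad B_i(A_ih)=0,\qquad B(s)=s\quad(s\in Q_w,\ s\ne0).\tag{3.8}$$

Apply Lemma 2.7 with $\Sigma=Q_w\cup\bigcup_iJ_i$, using the rule for $B\mapsto\Phi_B(0,w)$ preceded by evaluations on $Q_w$. The resulting $\widetilde B$ still satisfies (3.8). For a dense set of $x$, the table obtained from $\tau_x\widetilde B$ is strict. It is therefore also the table of a strictly monotone tuple, so (3.2) holds for $\widetilde B$ at these $x$.

By continuity, (3.2) holds for $\widetilde B$ at every $x$. If $W=\{0\}$, monotonicity alone gives this conclusion. To see this, let $Z(x)$ denote the continuous right side of (3.2). Then $\langle Z(x')-\Phi_{\widetilde B}(x),x'-x\rangle\ge0$ for a dense set of $x'$, hence for all $x'$, and we let $x'\to x$ along rays.

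By (3.8), we now have

$$\Phi_{\widetilde B}(0,w)=\Phi_{\mathbf I}(0,w)+\eta\sum_iT_ib_i=0.$$

Since $h\in\Gamma(\widetilde B)$, condition (R4) gives $0\in\Gamma(\widetilde B)$. Hence $b=0$, and (3.7) is proved.

By (Con 2), for each $i$ there is a degenerate $b$ whose only nonzero component is $b_i$. So (3.7) gives $T_i\ne0$, and thus $T_i=(\lambda_iA_i^*,L_i)$ with $\lambda_i>0$. Define

$$L:N\to W,\qquad Lb=\sum_i\lambda_i^{-1}L_ib_i.$$

If $b\in\ker L$, then $\sum_iT_i(b_i/\lambda_i)=0$. Rescaling components preserves degeneracy, so by (3.7) the space $\ker L$ contains no nonzero degenerate element. Therefore $\dim\ker L\le\kappa$ and $\dim W\ge\dim N-\kappa$. □

We return to (1.1), with $\mathcal H_1$ and $\mathcal H_2$ of arbitrary dimension.

**Corollary 3.4.** (i) *Problem (1.1) has a reduction with $W=\mathcal H_2$.*

(ii) *If $A$ has rank at least two, there is no reduction with a finite-dimensional $W$ such that $\dim W<\dim\mathcal H_2$, even for $\phi_i=\psi_i=0$. For $W=\{0\}$, this holds even if continuity is omitted from (R3).*

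*Proof.* (i) Let $\psi_i$ be $\mu_i$-inverse strongly monotone, and take $0<\omega_i<2\mu_i$. The mapping $G_i=(I+\omega_i\phi_i)^{-1}(I-\omega_i\psi_i)$ is nonexpansive and has fixed point set $(\phi_i+\psi_i)^{-1}(0)$; see [10]. Put $B_i=(I-\varphi_i)+(I-G_i)$. If $q$ is fixed by both $\varphi_i$ and $G_i$, then

$$\langle B_iy,y-q\rangle\ge\tfrac12\|y-G_iy\|^2.$$

So $B_i^{-1}(0)=Fix(\varphi_i)\cap Fix(G_i)$ when (1.1) is solvable. Now set

$$\Phi(x,w)=\bigl(B_1x+A^*B_2(Ax+w),\ w+B_2(Ax+w)\bigr).$$

Conditions (R1)–(R3) hold, and $\Phi(p,0)=0$ for every solution $p$. At a zero $(x,w)$, pairing with $(x-p,w)$ gives $w=0$ as before. It follows that $B_2Ax=0$ and then $B_1x=0$.

(ii) Take $\phi_i=\psi_i=0$, and assume first that both spaces are finite-dimensional. Then $N=\{(-A^*b,b):b\in\mathcal H_2\}$. Since $A$ has rank at least two, for each $b$ there is $h$ with $Ah\ne0$ and $Ah\perp b$. Every element of $N$ is therefore degenerate. Thus $\kappa=0$, and Theorem 3.2 applies.

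In general, suppose that such a reduction exists. Choose a finite-dimensional $Y\subset\mathcal H_2$ with $\dim Y>\dim W$ and with $X':=A^*Y$ of dimension at least two. The operator $A'=P_YA|_{X'}$ has rank $\dim X'$, and $P_YA=A'P_{X'}$.

Given data $B'$ on $X'$ and $Y$, put $B=(B_1'P_{X'},B_2'P_Y)$. Then $\Gamma(B)=\Gamma(B')+X'^\perp$. By (R2), $\Phi_B$ is invariant under translations in $X'^\perp$. Monotonicity forces its $X'^\perp$-component to be constant, and this constant is zero when $\Phi_B$ has a zero. Restricting $\Phi_B$ to $X'\times W$ and projecting onto that space therefore gives a reduction for $A'$. This contradicts the finite-dimensional case. □

In particular, if $A$ has rank at least two, no change to the steps or line searches of [14] that retains (R1), (R2) and (R4) can make $x_n\mapsto v_n$ pseudocontractive for all data.

A bilinear map is *nonsingular* if it vanishes only when one of its arguments vanishes. For $d=2^{4a+c}(2l+1)$ with $0\le c\le3$, the Radon–Hurwitz number is $\rho(d)=8a+2^c$. By Adams's theorem on vector fields on spheres, $\rho(d)$ is the largest dimension of a space of real $d\times d$ matrices whose nonzero members are all invertible [2].

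**Corollary 3.5.** *Let $m,d\ge2$. For the common fixed point problem of $m$ continuous pseudocontractions on $\mathbb R^d$, the least dimension of $X\times W$ in a reduction is $md-k$. Here $k\ge0$ is the largest integer for which a nonsingular bilinear map $\mathbb R^k\times\mathbb R^d\to\mathbb R^{m-1}$ exists. In particular, the least dimension is*

$$\begin{cases}md,&m\le d,\\ d^2+d-\rho(d),&m=d+1,\\ 2\lfloor m/2\rfloor+2,&d=2.\end{cases}$$

*Proof.* Here $N\cong(\mathbb R^d)^{m-1}$. A nonzero $b\in N$ is degenerate exactly when some $h\ne0$ is orthogonal to $b_1,\dots,b_{m-1}$. Thus a subspace $V\subset N$ contains no such element exactly when $(b,h)\mapsto(\langle b_i,h\rangle)_{i<m}$ is nonsingular on $V\times\mathbb R^d$. Every nonsingular bilinear map into $\mathbb R^{m-1}$ arises in this way, so $\kappa=k$.

If $m\le d$, then $k=0$. If $m=d+1$, then $k=\rho(d)$. For $d=2$, we have $m-2\le k\le m-1$, the lower bound coming from multiplication of polynomials. The upper bound is attained exactly when $\rho(m-1)\ge2$, that is, when $m$ is odd. □

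No closed formula for $k$ is known in general; see [13]. Since $\rho(d)=d$ only for $d=1,2,4,8$, we obtain the statement about $d+1$ mappings made in the introduction. For three mappings on $\mathbb R^2=\mathbb C$, put $\zeta=e^{2\pi i/3}$. A reduction of least dimension is

$$\Phi_B(x,w)=\Bigl(\sum_{j=1}^3B_j(x+\zeta^jw),\ w+\sum_{j=1}^3\zeta^{-j}B_j(x+\zeta^jw)\Bigr).$$

We finish by checking that the hypotheses are needed.

**Remark 3.6.** Without (R1), the mapping $\sum_iA_i^*\bigl(I-(I+B_i)^{-1}\bigr)A_i$ works with $W=\{0\}$. Without (Con 2), $B_1+B_2$ works for $X=H_1=H_2=\mathbb R$ and $A_i=I$. Without continuity, $W=\mathbb R$ always suffices: set $\Phi_B(x,w)=(0,\operatorname{sign}w)$ for $w\ne0$, and let $\Phi_B(x,0)$ be $(0,0)$ on $\Gamma(B)$ and $(0,1)$ elsewhere.

**Proposition 3.7.** *If the $H_i$ are separable Hilbert spaces, then some family with $W=\{0\}$ satisfies (R1), (R3) and (R4).*

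*Proof.* Fix a sequence $(s_n)$ of sites that is dense in each $H_i$, and put

$$\ell_n(x)=\frac{\langle B(s_n),A_{s_n}x-s_n\rangle}{n\,(1+\|B(s_n)\|)\,(1+\|s_n\|+\|A_{s_n}\|)}.$$

These affine functions are $1$-Lipschitz and satisfy $|\ell_n(x)|\le(1+\|x\|)/n$. Let $\theta_k=\max\{0,\ell_1,\dots,\ell_k\}$ and $\theta=\sup_k\theta_k$. By monotonicity, density and continuity, $\theta^{-1}(0)=\Gamma(B)$. Hence $\Phi_B=I-\operatorname{prox}_{\theta^2/2}$ satisfies (R3) and (R4).

To compute $\Phi_B(x)$, first test whether $x\in\Gamma(B)$, and return $0$ if so. Otherwise compute $p_k=\operatorname{prox}_{\theta_k^2/2}(x)$, which uses $k$ evaluations, for $k=1,2,\dots$ until $\theta_k(p_k)\ge(1+\|p_k\|)/k$. At that point $\theta(p_k)=\theta_k(p_k)$. Since $\theta\ge\theta_k$, this gives $p_k=\operatorname{prox}_{\theta^2/2}(x)$.

The optimality condition for $p_k$ gives $\|x-p_k\|\le\theta_k(p_k)\le\theta(x)$. So the $p_k$ are bounded, and $\theta_k(p_k)\ge\theta_k(x)/2\to\theta(x)/2>0$. The rule therefore stops. □

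## References

[1] G. L. Acedo and H. K. Xu, *Iterative methods for strict pseudo-contractions in Hilbert spaces*, Nonlinear Anal. **67** (2007), 2258–2271.

[2] J. F. Adams, P. D. Lax and R. S. Phillips, *On matrices whose real linear combinations are nonsingular*, Proc. Amer. Math. Soc. **16** (1965), 318–322.

[3] F. J. Aragón-Artacho, R. I. Boţ and D. Torregrosa-Belén, *A primal-dual splitting algorithm for composite monotone inclusions with minimal lifting*, arXiv:2202.09665.

[4] H. H. Bauschke, *Fenchel duality, Fitzpatrick functions and the extension of firmly nonexpansive mappings*, Proc. Amer. Math. Soc. **135** (2007), 135–139.

[5] T. Boudou, B. Le Bars, N. Gupta and A. Bellet, *Dangerous liaisons of convex learning and non-affine aggregation*, arXiv:2606.28123.

[6] R. Campoy, *A product space reformulation with reduced dimension for splitting algorithms*, Comput. Optim. Appl. **83** (2022), 319–348.

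[7] G. C. Hofstätter and J. Knoerr, *Equivariant endomorphisms of convex functions*, arXiv:2207.09758.

[8] Y. Malitsky and M. K. Tam, *Resolvent splitting for sums of monotone operators with minimal lifting*, Math. Program. **201** (2023), 231–262.

[9] M. Morin, S. Banert and P. Giselsson, *Frugal splitting operators: representation, minimal lifting, and convergence*, arXiv:2206.11177.

[10] A. Moudafi, *Split monotone variational inclusions*, J. Optim. Theory Appl. **150** (2011), 275–283.

[11] G. Pierra, *Decomposition through formalization in a product space*, Math. Program. **28** (1984), 96–115.

[12] E. K. Ryu, *Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting*, Math. Program. **182** (2020), 233–273.

[13] D. B. Shapiro, *Compositions of Quadratic Forms*, de Gruyter, Berlin, 2000.

[14] L. Zhang, *On approximation methods for solutions of split fixed points and variational inclusion problems*, J. Nonlinear Convex Anal. **25** (2024), 567–578.
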